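# Enumerating biclusters without their fragments: an algorithm and a matching lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Under online partitioning, noise can break one bicluster with constant values on columns into exponentially many maximal fragments. The usual remedy is to enumerate the fragments and then merge them. This paper asks whether a merged solution can be computed in time polynomial in the size of the smallest one.

Let $\kappa$ be the number of biclusters needed to contain all the others when their perturbation may be relaxed by a fraction $\gamma$, maximized over the tolerances involved. For fixed $\gamma$, our algorithm runs in time polynomial in $\kappa$ and in the dimensions $n,m$ of the matrix. Every bicluster of perturbation $\epsilon$ is contained in one of its outputs, whose perturbation exceeds $\epsilon$ by an arbitrarily small power of $\log(nm\kappa)$. In particular, the runtime on a noisy matrix is polynomial in the number of biclusters of the unknown noise-free matrix.

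The extra perturbation is necessary. Under Gap-ETH, the best factor attainable in time $(nm\kappa)^c$, for large $c$, is $(\log nm\kappa)^{\Theta(\gamma/\log c)}$. Under ETH, no constant factor is attainable in polynomial time.

## 1. Introduction

A bicluster with constant values on columns (CVC) is a submatrix in which each column varies by at most a given perturbation $\epsilon$. Veroneze and Von Zuben [1], continuing [2], enumerate the maximal CVC biclusters of a numerical matrix without binning it in advance. Their algorithm, RIn-Close_CVC3, has four properties:

1. **Efficiency:** it spends polynomial time per bicluster.
2. **Completeness:** every bicluster is contained in some output.
3. **Correctness:** every output respects the perturbation bound.
4. **Non-redundancy:** the outputs are maximal and distinct.

Efficiency is measured against the number of maximal biclusters, and that number is unstable. Section 3.1 of [1] points out that noise splits biclusters into overlapping pieces. The sensitivity analysis there shows their number growing much faster than their coverage. In Appendix A, a small perturbation turns two biclusters into $2^m$, throughout a wide range of tolerances. Post-processing can reunite the pieces [3, 4], but only after all of them have been generated.

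This raises the question studied here. *Can the enumeration be charged only for the biclusters that remain after the best possible merging?*

### 1.1. Contributions

- **An algorithm.** Merge_CVC is complete, correct for a tolerance $\epsilon'$ that it reports, and non-redundant. Its runtime is polynomial in the size $\kappa$ of the best merged solutions, and $\epsilon'/\epsilon$ is a small power of a logarithm (Proposition 1). It supports missing values and a minimum number of rows.
- **A guarantee under noise.** The same bounds hold with $\kappa$ replaced by the number of maximal biclusters of any nearby matrix (Lemma 2.1). The noise may be adversarial, and the nearby matrix is never reconstructed.
- **A matching lower bound.** Under Gap-ETH, the trade-off between runtime and perturbation is optimal up to a constant in the exponent (Proposition 2 and Corollary 3).
- **A justification of the benchmark.** The number $\kappa$ is a maximum over a range of tolerances. Under ETH, the merged size at $\epsilon$ alone cannot replace it, however much extra perturbation is allowed (Proposition 2).

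### 1.2. Structure of the paper

Section 2 defines biclusters and covers, and Section 3 discusses earlier work. Section 4 develops two subroutines, which Section 5 combines into Merge_CVC. Section 6 proves the lower bounds, and Section 7 concludes. Appendix A contains the example of fragmentation.

## 2. Biclustering

Let $\mathbf A_{n\times m}$ be a numerical matrix with row set $X$ and column set $Y$, where $n\ge2$. Entries may be missing. Fix an integer $minRow$ between $1$ and $n$, and call a row-set *frequent* if it has at least $minRow$ rows.

For a nonempty row-set $P$ and a column $j$, let $H_j(P)$ be the smallest closed interval containing $\{a_{ij}:i\in P\}$, and let $w_j(P)$ be its length. If one of these entries is missing, put $H_j(P)=\mathbb R$ and $w_j(P)=\infty$. For an interval $H$, we write $H^{+\sigma}$ for $H$ extended by $\sigma$ at both ends.

**Definition 2.1.** A *$\tau$-bicluster* is a pair $(I,J)$ such that $I\subseteq X$ is frequent, $J\subseteq Y$, and $w_j(I)\le\tau$ for all $j\in J$. It is *contained* in $(I',J')$ if $I\subseteq I'$ and $J\subseteq J'$. It is *maximal* if it is contained in no other $\tau$-bicluster.

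The column-set may be empty. Distinct positive tolerances for distinct columns, as in [1], reduce to this definition by rescaling.

### 2.1. Covers

**Definition 2.2.** For $\tau\le\tau'$, a *$(\tau,\tau')$-cover* is a family of $\tau'$-biclusters such that every $\tau$-bicluster is contained in one of them. The smallest size of such a family is denoted by $\kappa(\tau,\tau')$.

Thus $\kappa(\tau,\tau)$ is the number of maximal $\tau$-biclusters. The number $\kappa(\tau,\tau')$ is the best that merging can achieve without exceeding the perturbation $\tau'$.

The user chooses a tolerance $\epsilon>0$ and a resolution $\gamma=1/K$, where $K\ge4$ is an integer.

**Definition 2.3.** The *merged size* of $\mathbf A$ up to $T$ is

$$\kappa_T=\max_{0\le\tau\le T}\ \kappa\big(\tau,\ \tau+\gamma\max(\tau,\epsilon)\big).$$

We write $\kappa_\infty$ for the maximum over all $\tau\ge0$.

Our upper bound uses only tolerances up to twice that of the output. Our lower bound holds even against the larger quantity $\kappa_\infty$.

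### 2.2. Covers and noise

**Lemma 2.1.** *Let $\mathbf A^*$ have the same missing entries as $\mathbf A$, and let $|a_{ij}-a^*_{ij}|\le\eta\le\gamma\epsilon/4$ elsewhere. If $\mathbf A^*$ has at most $q^*$ maximal biclusters at every tolerance up to $T+2\eta$, then $\kappa_T\le q^*$.*

*Proof.* A $\tau$-bicluster of $\mathbf A$ is a $(\tau+2\eta)$-bicluster of $\mathbf A^*$, so it lies in a maximal one. The latter is a $(\tau+4\eta)$-bicluster of $\mathbf A$, and $4\eta\le\gamma\epsilon$. ∎

## 3. Related works

The closest work is that of Oliveira, Veroneze and Von Zuben [3], who reverse fragmentation by aggregating an enumerated solution. MicroCluster [4] also merges overlapping biclusters after mining them. For itemsets, Afrati, Gionis and Mannila [5] approximate a given collection by a few larger sets. In all three cases the collection to be summarized must be available first.

Several methods reduce the output during the search. Xin et al. [6] interleave mining with the selection of representative itemsets. Boley, Horváth and Wrobel [7] enumerate only strongly closed itemsets. Belohlavek, Dvořák and Outrata [8] compute all similarity blocks of a fuzzy concept lattice directly from the data. Procopiuc et al. [9] relax the width by a factor of two to find one good projective cluster. To our knowledge, no earlier method has a runtime bounded polynomially in the size of the smallest covers.

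Our proofs borrow several known ideas:

- Greedy selection of mutually distant centers is standard in clustering [10].
- Alternating combination and compression, with an error that grows with the number of rounds, is the merge-and-reduce principle of coreset constructions [11].
- Lemma 5.1 uses the greedy domination argument familiar from tournaments [12].
- The lower bound starts from the use of dispersers on clause sets by Chalermsook et al. [13]. It stops an enumerator by a clock, as in [14].

The lower bound adds a nested family of dispersers, which keeps the covers small at all tolerances simultaneously. The resulting trade-off resembles Indyk's for nearest neighbors in $\ell_\infty$ [15], although we do not use that result.

## 4. Building blocks of the search

### 4.1. Merging row-sets

Fix $\tau\ge\epsilon$ and put $\sigma=4\gamma\tau$, so that $\sigma\le\tau$. Two frequent row-sets $P,Q$ are *close* if, for every column $j$,

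$$\mu_j:=\min\big(w_j(P),w_j(Q)\big)\le2\tau\quad\Longrightarrow\quad w_j(P\cup Q)\le\mu_j+\sigma. \tag{1}$$

**Algorithm 1.** Merge$(\mathcal P,\tau)$

1. Scan the list $\mathcal P$ of frequent row-sets.
2. If the current set is close to an existing center, add it to the group of one such center. Otherwise, make it the center of a new group.
3. Return the union of each group.

**Lemma 4.1.** *Merge$(\mathcal P,\tau)$ returns at most $(\kappa_{2\tau})^K$ sets. For each $P\in\mathcal P$, it returns a set $U\supseteq P$ such that $H_j(U)\subseteq H_j(P)^{+2\sigma}$ whenever $w_j(P)\le\tau$.*

*Proof.* For $t=1,\dots,K$, put $\rho_t=2\gamma\tau t$, so that $\rho_K=2\tau$. Since $\gamma\max(\rho_t,\epsilon)\le2\gamma\tau$, there is a $(\rho_t,\rho_t+2\gamma\tau)$-cover $\mathcal C_t$ with at most $\kappa_{2\tau}$ members. These covers are used only in the analysis.

For each $P\in\mathcal P$ and each $t$, choose a member of $\mathcal C_t$ containing the $\rho_t$-bicluster
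$$\big(P,\{j:w_j(P)\le\rho_t\}\big).$$
Call the resulting $K$-tuple the *signature* of $P$.

Sets with equal signatures are close. Indeed, let $P,Q$ be two such sets, and suppose that $\mu_j=w_j(P)\le2\tau$. The least $t$ with $\mu_j\le\rho_t$ satisfies $\rho_t\le\mu_j+2\gamma\tau$. The common member of $\mathcal C_t$ contains the rows $P\cup Q$ and the column $j$. Hence
$$w_j(P\cup Q)\le\rho_t+2\gamma\tau\le\mu_j+\sigma.$$
No two centers are close, so their signatures are distinct. This proves the first statement.

Now let $Z$ be the center of the group of $P$, and suppose that $w_j(P)\le\tau$. By (1), $w_j(P\cup Z)\le w_j(P)+\sigma$. Therefore $H_j(Z)\subseteq H_j(P)^{+\sigma}$ and $w_j(Z)\le2\tau$. Applying (1) to $Z$ and any member $Q$ of its group gives
$$H_j(Q)\subseteq H_j(Z)^{+\sigma}\subseteq H_j(P)^{+2\sigma}.$$
The same inclusion then holds for the union of the group. ∎

### 4.2. Growing column-sets

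RIn-Close_CVC3 adds one column at a time. Merging after each column would incur the error of Lemma 4.1 up to $m$ times. We instead multiply the number of columns handled by an integer $r\ge2$ in each round. Put

$$\lambda=1+16\gamma.$$

**Algorithm 2.** Grow$(\tau,L)$, for $\tau\ge\epsilon$

1. Let $\mathcal P_0$ consist of $X$ and all frequent sets of the form $\{i':a_{ij}\le a_{i'j}\le a_{ij}+\tau\}$, where only observed entries are considered.
2. For $s=1,\dots,L$:
   - Let $\mathcal I$ be the list of frequent intersections of $r$ members of $\mathcal P_{s-1}$, with repetitions allowed.
   - Set $\mathcal P_s\leftarrow$ Merge$(\mathcal I,\lambda^{s-1}\tau)$.
3. Return $\mathcal P_L$.

**Lemma 4.2.** *Let $(I,J)$ be a $\tau$-bicluster with $|J|\le r^s$. For $j\in J$, let $D_j^s$ be the closed interval of length $\lambda^s\tau$ centered at $\min_{i\in I}a_{ij}+\tau/2$. Then some $P\in\mathcal P_s$ satisfies $I\subseteq P$ and $H_j(P)\subseteq D_j^s$ for all $j\in J$.*

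*Proof.* Let $s=0$. If $J$ is empty, take $X$. If $J=\{j\}$, take the set in step 1 that starts at $\min_{i\in I}a_{ij}$.

For $s\ge1$, split $J$ into $r$ possibly empty parts of size at most $r^{s-1}$. Apply the induction hypothesis to each part, and let $P'$ be the intersection of the resulting sets. It contains $I$, so it belongs to $\mathcal I$. Moreover, $H_j(P')\subseteq D_j^{s-1}$ for all $j\in J$.

By Lemma 4.1, merging extends these intervals by at most $8\gamma\lambda^{s-1}\tau$ at each end. They therefore remain inside $D_j^s$. ∎

## 5. Merge_CVC

Lemma 4.2 already gives a cover after $\lceil\log_r m\rceil$ rounds, but its tolerance exceeds $\epsilon$ by a power of $m$. We show that doubly logarithmically many rounds suffice, because a few columns of any bicluster control all its other columns. A second call to Grow, at a larger tolerance, certifies how many columns are needed. The algorithm therefore does not have to know the merged size.

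**Algorithm 3.** Merge_CVC$(\mathbf A,minRow,\epsilon,\gamma,r)$

1. For $L=1,2,\dots$:
   - Set $\epsilon_1\leftarrow\lambda^L\epsilon$ and $\epsilon'\leftarrow\lambda^{2L}\epsilon$.
   - Set $\mathcal P\leftarrow$ Grow$(\epsilon,L)$ and $\mathcal Q\leftarrow$ Grow$(\epsilon_1,L)$.
   - Set $d\leftarrow\lfloor\log_2|\mathcal Q|\rfloor$.
   - Leave the loop if $r^L\ge1+4d\ln n$.
2. For each $P\in\mathcal P$, form $(P,\{j:w_j(P)\le\epsilon'\})$. Add rows to it greedily for as long as it remains an $\epsilon'$-bicluster.
3. Remove duplicates, and return these biclusters together with $\epsilon'$.

**Lemma 5.1.** *When the loop is left, every $\epsilon$-bicluster $(I,J)$ has a set $P\in\mathcal P$ with $I\subseteq P$ and $w_j(P)\le\epsilon'$ for all $j\in J$.*

*Proof.* For $j\in J$, let $D_j$ be the closed interval of length $\epsilon_1$ centered at $\min_{i\in I}a_{ij}+\epsilon/2$. It contains $H_j(I)$.

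Call a set $e$ of one or two rows *bad* if $w_j(e)>\epsilon'$ for some $j\in J$, and fix such a column $j(e)$. A single row is bad when it has a missing entry in $J$. There are at most $n^2$ bad sets. It suffices to find a member of $\mathcal P$ that contains $I$ and no bad set.

Define a directed graph on the bad sets by
$$e\to f\quad\Longleftrightarrow\quad H_{j(e)}(f)\not\subseteq D_{j(e)}.$$
Every vertex has a loop, since $\epsilon'\ge\epsilon_1$.

*Step 1: among any $d+1$ vertices, there is an arc between two distinct ones.* Suppose that a set $E$ of $d+1$ vertices has no such arc. For $S\subseteq E$, put
$$I_S=I\cup\bigcup_{f\in S}f,\qquad J_S=\{j(e):e\in E\setminus S\}.$$
Then $H_j(I_S)\subseteq D_j$ for all $j\in J_S$, so $(I_S,J_S)$ is an $\epsilon_1$-bicluster. It has at most $d+1\le r^L$ columns.

By Lemma 4.2, some $Q_S\in\mathcal Q$ contains $I_S$ and has $w_j(Q_S)\le\lambda^L\epsilon_1=\epsilon'$ for all $j\in J_S$. For $e\in S$, on the other hand, $e\subseteq Q_S$ gives $w_{j(e)}(Q_S)>\epsilon'$. Thus $Q_S$ determines $S$. It follows that $|\mathcal Q|\ge2^{d+1}$, contrary to the definition of $d$.

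*Step 2: some set $F$ of at most $r^L$ vertices has an arc to every vertex.* If $d=0$, Step 1 shows that there are no vertices. So let $d\ge1$, and consider any $u\ge1$ vertices.

By Step 1 and Turán's theorem, their underlying simple graph has average degree at least $u/d-1$. One of them therefore has arcs to at least $(u/d-1)/2$ of the others. Counting its loop, it has arcs to at least $u/(2d)$ of the $u$ vertices.

Starting from all vertices, repeatedly choose such a vertex and delete its out-neighbors. After $t=\lceil4d\ln n\rceil\le r^L$ choices, the number remaining is at most
$$n^2\Big(1-\frac1{2d}\Big)^t<n^2e^{-t/(2d)}\le1.$$
The chosen vertices form $F$.

*Step 3: conclusion.* Apply Lemma 4.2 to the $\epsilon$-bicluster $(I,\{j(e):e\in F\})$. It gives $P\in\mathcal P$ with $I\subseteq P$ and $H_{j(e)}(P)\subseteq D_{j(e)}$ for all $e\in F$. Every bad set $f$ receives an arc from $F$, and so $f\not\subseteq P$. ∎

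**Proposition 1.** *On every input, Merge_CVC returns a number $\epsilon'$ and an $(\epsilon,\epsilon')$-cover consisting of distinct maximal $\epsilon'$-biclusters. With $\kappa=\kappa_{2\epsilon'}$, the cover has at most $\kappa^{1/\gamma}$ members, the number of arithmetic operations is*
$$O\big(r\,(nm+\kappa^{1/\gamma})^{r+3}\big),$$
*and*
$$\frac{\epsilon'}{\epsilon}\le(1+16\gamma)^2\Big(1+\frac4\gamma\ln n\,\log_2\kappa\Big)^{32\gamma/\ln r}. \tag{2}$$

*Proof.* We go through the four properties.

(1) *Efficiency.* The loop terminates because $|\mathcal Q|\le2^n$. Every call to Merge has a parameter between $\epsilon$ and the final $\epsilon'$, so it returns at most $\kappa^K$ sets by Lemma 4.1. This bounds the output size, and it gives $d\le K\log_2\kappa$ in every iteration. For the final $L$, either $L=1$ or the test failed at $L-1$. In both cases,
$$r^{L-1}\le1+4K\ln n\,\log_2\kappa. \tag{3}$$

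Put $N=nm+\kappa^K$. A round of Grow forms at most $N^r$ intersections. Computing one of them and its intervals takes $O(rn+nm)$ operations. Comparing it with all centers takes $O(mN)$ operations. There are $O(L^2)$ rounds in total, which is $O(N)$ by (3). Steps 2 and 3 fit within the resulting bound.

(2) *Completeness.* This follows from Lemma 5.1 and the construction in step 2.

(3) *Correctness.* Step 2 produces only $\epsilon'$-biclusters. Since $\ln\lambda\le16\gamma$,
$$\epsilon'/\epsilon=\lambda^2\,(r^{L-1})^{2\ln\lambda/\ln r}\le\lambda^2\,(r^{L-1})^{32\gamma/\ln r}.$$
Together with (3), this gives (2).

(4) *Non-redundancy.* After step 2, no row can be added. No column can be added either, because adding rows never decreases $w_j$. Step 3 removes repetitions. ∎

By Lemma 2.1, all these bounds hold with $q^*$ in place of $\kappa$ whenever $\mathbf A$ is within $\gamma\epsilon/4$ of a matrix having at most $q^*$ maximal biclusters at each tolerance up to $3\epsilon'$.

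## 6. Lower bounds

The factor in (2) comes from errors that accumulate over the rounds. We now show that every algorithm must pay a factor of this form.

For a constant $\alpha\in(0,1)$, call a 3-CNF formula with $M$ clauses *far* if every assignment falsifies at least $\alpha M$ of them. Consider the problem of distinguishing satisfiable formulas from far ones. We use two standard assumptions.

- **Gap-ETH** [16, 17]: for some constants $\alpha,\xi\in(0,1)$, this problem cannot be solved in time $O(2^{\xi M})$.
- **ETH:** 3-SAT requires exponential time. By the sparsification lemma [18] and the quasi-linear PCP theorem [19], this implies that for some constants $\alpha,u>0$ the problem cannot be solved in time $O(2^{M/(\log M)^u})$.

We may assume that $M=k^2$ for a prime $k$. By Bertrand's postulate, repeating a clause achieves this while changing $M$, $\alpha$ and $\xi$ by constant factors.

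### 6.1. The data matrix

Let $b$ be an integer with $2/\alpha<b\le M^{1/6}$. Put $h=\lfloor\log_bk\rfloor-1$, so that $h\ge2$. Index the clauses by $\mathbb Z_k^2$. For a *group* $g\in\mathbb Z_k$ and $0\le\ell\le h$, define

$$S_g^\ell=\{(x,y):(x+gy\bmod k)<b^{h-\ell}\},\qquad p_\ell=b^{h-\ell}/k.$$

Then $S_g^0\supseteq\dots\supseteq S_g^h$, $|S_g^\ell|=p_\ell M$ and $p_0\le1/b$. Let $V_g^\ell$ be the set of variables occurring in $S_g^\ell$. For a set $R$ of groups, $S_R^\ell$ and $V_R^\ell$ denote the unions over $g\in R$.

For $g\ne g'$, the map $(x,y)\mapsto(x+gy,x+g'y)$ is a bijection of $\mathbb Z_k^2$. The events that a random clause lies in $S_g^\ell$ are therefore pairwise independent as $g$ varies. For nonempty $R$, Chebyshev's inequality gives

$$1-\frac{|S_R^\ell|}{M}\le\frac1{|R|\,p_\ell}. \tag{4}$$

The matrix has one column and one *ordinary* row for each pair $(g,\varphi)$, where $\varphi$ is an assignment to $V_g^0$ that satisfies $S_g^0$. If some group has no such assignment, the formula is unsatisfiable and we stop. Note that $m\le k\,2^{3M/b}$.

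The *level* of row $(g,\varphi)$ and column $(g',\psi)$ is the least $\ell$ such that $\varphi$ and $\psi$ agree on $V_g^\ell\cap V_{g'}^\ell$. It is $h+1$ if there is no such $\ell$. Their entry is $(1+\gamma)^{\text{level}}$.

Finally, add rows of zeros until $n=20(m+1)$, and set $minRow=m+1$ and $\epsilon=1$. Thus $minRow$ is 5% of $n$, as in the sensitivity analysis of [1]. Every frequent set $I$ contains a zero row, so $w_j(I)$ is its largest entry in column $j$.

Call a bicluster *full* if it has a row and a column from every group.

**Lemma 6.1.** *If the formula is satisfiable, there is a full $1$-bicluster. If it is far, then there is no full $\tau$-bicluster with $\tau<(1+\gamma)^h$, and*
$$\kappa_\infty\le4^k\,2^{6M/(\alpha b)}.$$

*Proof.* The restrictions of a satisfying assignment give one row and one column per group, and all their entries have level $0$. Adding the zero rows gives a full $1$-bicluster.

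Now let the formula be far. Consider a $\tau$-bicluster $(I,J)$ with
$$(1+\gamma)^\ell\le\tau<(1+\gamma)^{\ell+1},\qquad 0\le\ell\le h-1.$$
Let $R$ and $C$ be the sets of groups represented in $I$ and $J$, and put $U^t=V_R^t\cap V_C^t$.

All entries of the bicluster in ordinary rows have level at most $\ell$. For a variable $z\in U^\ell$, consider the rows of $I$ and the columns of $J$ whose group $g$ has $z\in V_g^\ell$. There is at least one of each, and each such row agrees on $z$ with each such column. So they all give $z$ the same value $\theta(z)$.

A clause in $S_R^\ell\cap S_C^\ell$ has all its variables in $U^\ell$. It lies in $S_g^\ell$ for the group $g$ of some row of $I$. That row satisfies the clause and agrees with $\theta$ on its variables, so $\theta$ satisfies it.

If both $|R|p_\ell$ and $|C|p_\ell$ exceeded $2/\alpha$, then by (4) there would be more than $(1-\alpha)M$ such clauses. Since the formula is far,

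$$\min(|R|,|C|)\,p_\ell\le2/\alpha. \tag{5}$$

For a full bicluster, the left side would be $kp_\ell\ge b>2/\alpha$. Hence no $\tau$-bicluster with $\tau<(1+\gamma)^h$ is full.

To construct a cover, move up one level. By (5),
$$|U^{\ell+1}|\le3\min(|R|,|C|)\,p_{\ell+1}M\le\frac{6M}{\alpha b}.$$
Let $I'$ consist of the zero rows and all rows $(g,\varphi)$ such that $g\in R$ and $\varphi$ agrees with $\theta$ on $V_g^{\ell+1}\cap U^{\ell+1}$. Let $J'$ consist of the columns satisfying the same condition with $g\in C$. Then $(I',J')$ contains $(I,J)$.

For $g\in R$ and $g'\in C$ we have $V_g^{\ell+1}\cap V_{g'}^{\ell+1}\subseteq U^{\ell+1}$. All levels in $(I',J')$ are thus at most $\ell+1$, so it is a $(1+\gamma)\tau$-bicluster. It is determined by $R$, $C$ and the restriction of $\theta$ to $U^{\ell+1}$. There are at most $4^k2^{6M/(\alpha b)}$ such choices.

Two ranges of $\tau$ remain. For $\tau<1$, a cover consists of $(X,\emptyset)$ and the bicluster formed by the zero rows and all columns. For $\tau\ge(1+\gamma)^h$, the entire matrix is a $(1+\gamma)\tau$-bicluster. ∎

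### 6.2. Consequences for enumeration

**Proposition 2.** *Fix $\gamma$, and consider algorithms that always return an $(\epsilon,\epsilon')$-cover for some finite $\epsilon'$.*

1. *Under Gap-ETH, there is a constant $a>0$, independent of $\gamma$, with the following property. For every $c\ge2$, no such algorithm runs in time $O((nm\kappa_\infty)^c)$ and guarantees*
$$\epsilon'/\epsilon=O\big((\log nm\kappa_\infty)^{a\gamma/\ln c}\big).$$
2. *Under ETH, no such algorithm runs in time polynomial in $n$, $m$ and $\kappa_\infty$ and guarantees $\epsilon'/\epsilon=O(1)$.*
3. *Under ETH, no such algorithm runs in time polynomial in $n$, $m$ and $\kappa(\epsilon,(1+\gamma)\epsilon)$, regardless of $\epsilon'$.*

*Parts 1 and 2 hold even without missing values.*

*Proof.* We have $nm\le40M\,2^{6M/b}$, $k=\sqrt M$ and $M/b\ge M^{5/6}$. For a far formula and large $M$, Lemma 6.1 therefore gives

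$$nm\kappa_\infty\le W:=2^{13M/(\alpha b)}. \tag{6}$$

Suppose that an algorithm runs in time $O((nm\kappa_\infty)^c)$. Build the matrix and run the algorithm with the time limit $O(W^c)$ supplied by (6). Answer "satisfiable" if it exceeds the limit or returns a full bicluster, and "far" otherwise. This takes time $W^cM^{O(1)}$.

For a satisfiable formula, every cover has a full member, so the answer is right. For a far formula, the algorithm stops in time, and the answer is right provided that

$$\epsilon'<(1+\gamma)^h. \tag{7}$$

Since $h\ge\ln M/(2\ln b)-2$, $\ln(1+\gamma)\ge\gamma/2$ and $\gamma\le1/4$,

$$(1+\gamma)^h\ge\tfrac12M^{\gamma/(4\ln b)}. \tag{8}$$

*Part 1.* Take $b=\lceil14c/(\alpha\xi)\rceil$. The total time is then $O(2^{\xi M})$. Also $b\le c^{a_0}$, where $a_0=1+\log_2(15/(\alpha\xi))$. Put $a=1/(5a_0)$.

For a far formula, (6) gives $\log_2(nm\kappa_\infty)\le M$. The assumed guarantee becomes
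$$\epsilon'=O\big(M^{\gamma/(5a_0\ln c)}\big).$$
By (8), this implies (7) for large $M$, contradicting Gap-ETH.

*Part 2.* Take $b=\lceil(\log M)^{u+1}\rceil$. For every constant $c$, the total time is $O(2^{M/(\log M)^u})$. The right side of (8) tends to infinity, so any constant factor satisfies (7) for large $M$. This contradicts ETH.

*Part 3.* Take $b$ as in Part 2, and replace every entry of level at least $2$ by a missing value. The $1$-biclusters are unchanged. For a far formula, the cover constructed in Lemma 6.1 for $\tau=1$ uses only levels $0$ and $1$. So (6) holds with $\kappa(1,1+\gamma)$ in place of $\kappa_\infty$.

Every bicluster of the modified matrix, at any finite tolerance, is a $(1+\gamma)$-bicluster of the original matrix. Since $h\ge2$, none is full when the formula is far. The same procedure is therefore right for every finite $\epsilon'$, again contradicting ETH. ∎

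**Corollary 3.** *Assume Gap-ETH, and let $c\ge9/\gamma^2$. The infimum of the exponents $x$ for which an $(\epsilon,\epsilon')$-cover with $\epsilon'/\epsilon=O((\log nm\kappa_\infty)^x)$ can be computed in time $O((nm\kappa_\infty)^c)$ lies between $a\gamma/\ln c$ and $128\gamma/\ln c$.*

*Proof.* The lower bound is Proposition 2. For the upper bound, take $r=\lfloor\gamma c\rfloor-3$ in Proposition 1. The runtime is $O((nm\kappa_\infty)^{(r+3)/\gamma})$, which is within the limit. Since $\gamma c\ge3\sqrt c$ and $\sqrt c\ge12$, we have $r\ge\sqrt c$. For fixed $\gamma$, the base of the power in (2) is $O(\log^2 nm\kappa_\infty)$. The resulting exponent is $64\gamma/\ln r\le128\gamma/\ln c$. ∎

## 7. Concluding remarks

The fragments produced by online partitioning need not be generated in order to be merged. Merge_CVC retains every row and column of every $\epsilon$-bicluster, in time polynomial in the merged size. Its price is a small polylogarithmic factor in the perturbation. Under Gap-ETH, Corollary 3 determines the exponent of that factor up to a constant.

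These are worst-case results. The constants have not been optimized, the algorithm has not been tested experimentally, and it stores its intermediate lists, unlike RIn-Close_CVC3.

Two questions remain open. The first is whether the exponent $1/\gamma$ in the output size can be replaced by an absolute constant. The second concerns the noise-free count $q^*$, which can be larger than the merged size. Our algorithm is polynomial in both, but our lower bound concerns only the merged size. A constant factor might still be attainable in time polynomial in $q^*$.

## Appendix A. Example of fragmentation over a range of tolerances

Fix $\eta>0$ and positive integers $t,m$. Take $m$ columns and one row $(s,v)$ for each $1\le s\le t$ and $1\le v\le m$. Add $tm+1$ rows of zeros, and set $minRow=tm+1$. Define a noise-free matrix and an observed matrix by

$$a^*_{(s,v),j}=2s\eta,\qquad a_{(s,v),j}=\begin{cases}(2s+1)\eta&\text{if }j=v,\\(2s-1)\eta&\text{otherwise.}\end{cases}$$

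Corresponding entries differ by at most $\eta$, and every frequent set contains a zero row. The columns of $\mathbf A^*$ are identical, so it has at most two maximal biclusters at any tolerance.

Now let $(2s-1)\eta\le\tau<(2s+1)\eta$ for some $1\le s\le t$. For each nonempty column-set $J$, take the zero rows, the rows $(s',v)$ with $s'<s$, and the rows $(s,v)$ with $v\notin J$. Together with $J$, they form a maximal $\tau$-bicluster of $\mathbf A$. Counting $(X,\emptyset)$, the observed matrix has $2^m$ maximal biclusters at every tolerance in $[\eta,(2t+1)\eta)$.

Choosing a separate tolerance for each column in this range still leaves at least $2^{m/t}$ maximal biclusters, because at least $m/t$ columns share the same $s$. In contrast, if $\eta\le\gamma\epsilon/4$, Lemma 2.1 gives $\kappa_\infty\le2$. For fixed $\gamma$ and $r$, Merge_CVC then runs in polynomial time and returns a number of biclusters bounded independently of $m$ and $t$.
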